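# A Volume Proof of the Newton Method's Regret Bounds for Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bounds of Agarwal, Hazan, Kale and Schapire for the Online Newton Step investment algorithm. The algorithm solves a growing least-squares problem in which each new equation has residual exactly 1 at the current portfolio. As a consequence, a certain matrix recording the whole run has determinant 1, and Hadamard's inequality for that matrix bounds the regret. The argument needs no local norms, eigenvalues, rank-one update formula or elliptical potential lemma. It proves the logarithmic bound as stated, with half the constant. We show that the square-root bound for unrestricted markets is false for the algorithm and parameters as printed. After two corrections to them, we prove the same bound with its original constant.

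## 1. Introduction

An online investor divides her wealth among $n$ stocks in each of $T$ periods, before seeing how prices move. Following Cover (1991), she is judged by her *regret*, the amount by which her log-wealth falls short of that of the best constant-rebalanced portfolio (CRP). Agarwal et al. (2006) studied an efficient algorithm for this problem, Online Newton Step (ONS). Their main theorem has two parts. The first gives regret $O(\log T)$ when the price relatives are bounded away from zero. The second asserts regret $O(\sqrt{T\log T})$ in every market.

Their proof follows the general analysis of Hazan et al. (2007). The simplest later proof we know treats ONS as follow-the-regularized-leader (McMahan, 2017, Theorem 2; Orabona, 2019, Algorithm 7.6 and Lemma 7.29). After bounding the logarithm by a quadratic, it takes three steps:

1. It charges period $t$ a squared dual norm $\nabla_t^\top \mathbf A_t^{-1}\nabla_t$ of the gradient, where $\mathbf A_t$ is the accumulated curvature matrix.
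2. It uses the matrix determinant lemma to bound the sum of these charges by $\log\det \mathbf A_T$. This is the elliptical potential lemma.
3. It estimates $\det \mathbf A_T$.

Analyses of other versions of ONS have the same outline (Hazan, 2019, Lemma 4.6; Bai et al., 2026, Appendix A.2). Van der Hoeven et al. (2018) instead obtain ONS from exponential weights with a Gaussian prior.

Our proof makes a single determinant estimate do the work of all three steps. We follow the residual vector of the least-squares problem that ONS solves. Its $T$ increments, together with the $n$ columns of the data matrix, span a parallelepiped of volume 1. The increments therefore cannot be much shorter than 1 on average, so the final residual is long. A CRP that beat the algorithm by a wide margin would have a shorter residual than the least-squares solution, which is impossible.

Several ingredients are borrowed. The quadratic bound on the logarithm and the description of the iterates as minimizers come from Agarwal et al. (2006) and Hazan et al. (2007). The smoothing used for unrestricted markets is due to Helmbold et al. (1998). Closest in spirit is an identity for the optimal value of unconstrained ridge regression, implicit in Azoury and Warmuth (2001) and stated by Zhdanov and Kalnishkan (2011). In unconstrained regression, the lengths of our increments are, up to sign, the recursive residuals of Brown et al. (1975). The step we have not seen elsewhere is the application of Hadamard's inequality to the increments themselves. We assume no result from these papers.

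## 2. Notation and Preliminaries

Let $n\ge2$ and $T\ge 1$; with one stock there is no regret. A portfolio is a point of the probability simplex $S_n\subset\mathbb R^n$. In period $t$, portfolio $\mathbf p$ multiplies wealth by $\mathbf p\cdot\mathbf r_t$, where $\mathbf r_t$ is the nonnegative *price relative vector*. An algorithm that plays $\tilde{\mathbf p}_1,\dots,\tilde{\mathbf p}_T$ has

$$\text{Regret}=\max_{\mathbf u\in S_n}\sum_{t=1}^T\log\frac{\mathbf u\cdot\mathbf r_t}{\tilde{\mathbf p}_t\cdot\mathbf r_t}.$$

This is invariant under rescaling $\mathbf r_t$, so we normalize $\max_j\mathbf r_t(j)=1$. The market has *variability parameter* $\alpha>0$ if every $\mathbf r_t(j)$ is then at least $\alpha$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

We use two facts of Euclidean geometry.

**Shortest vectors.** If $\mathbf v$ is the shortest vector of a convex set $C$, then $\mathbf v\cdot(\mathbf z-\mathbf v)\ge0$ for all $\mathbf z\in C$. To see this, differentiate $\|\mathbf v+s(\mathbf z-\mathbf v)\|^2$ at $s=0$.

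**Hadamard's inequality.** The absolute determinant of a real square matrix is at most the product of the lengths of its columns. Indeed, Gram–Schmidt orthogonalization without normalization preserves the determinant and lengthens no column.

## 3. Online Newton Step

Figure 1 gives the algorithm. We omit the tuning parameter $\delta$ of Agarwal et al., which equals 1 throughout their theorem.

> **ONS**$(\eta,\beta)$. Start with $\mathbf p_1=\frac1n\mathbf 1$. In period $t=1,\dots,T$:
>
> - Play $\tilde{\mathbf p}_t=(1-\eta)\mathbf p_t+\frac\eta n\mathbf 1$ and observe $\mathbf r_t$.
> - Put $\tilde{\mathbf r}_t=(1-\frac\eta n)\mathbf r_t+\frac\eta n\mathbf 1$ and $\nabla_t=\tilde{\mathbf r}_t/(\mathbf p_t\cdot\tilde{\mathbf r}_t)$.
> - Put $\mathbf A_t=\mathbf I_n+\sum_{\tau\le t}\nabla_\tau\nabla_\tau^\top$ and $\mathbf b_t=(1+\frac1\beta)\sum_{\tau\le t}\nabla_\tau$.
> - Let $\mathbf p_{t+1}$ minimize $(\mathbf p-\mathbf A_t^{-1}\mathbf b_t)^\top\mathbf A_t(\mathbf p-\mathbf A_t^{-1}\mathbf b_t)$ over $\mathbf p\in S_n$.

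*Figure 1. ONS with smoothing. For $\eta=0$ this is exactly the algorithm of Agarwal et al. (2006).*

**Theorem 1.** *The regret of ONS is bounded as follows.*

1. *In a market with variability parameter $\alpha$, the choice $\eta=0$, $\beta=\frac{\alpha}{8\sqrt n}$ gives*
$$\text{Regret}\le\frac{5n^{1.5}}{\alpha}\log\frac{nT}{\alpha^2}.$$

2. *Let $\lambda=n^{1.25}\sqrt{\log(nT)/T}$. In every market, the choice $\eta=\min\{\lambda,\frac12\}$, $\beta=\frac{\lambda}{8n^{1.5}}$ gives*
$$\text{Regret}\le22\,n^{1.25}\sqrt{T\log(nT)}.$$

Part 1 is the original statement with 5 in place of 10. Part 2 has the original bound, with two corrections to the algorithm. First, the printed parameters contain $T\log(nT)$ where ours contain $T/\log(nT)$. Second, the printed algorithm forms $\nabla_t$ from $\mathbf r_t$ rather than $\tilde{\mathbf r}_t$, although its analysis invokes the reduction of Helmbold et al., which smooths the price relatives. Section 4 shows that the bound fails if either correction is omitted. The cap on $\eta$ keeps $\tilde{\mathbf p}_t$ a portfolio when $T$ is small.

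To begin the analysis, fix a run of the algorithm. Define the *residual vector* of a portfolio $\mathbf p$ by

$$\rho(\mathbf p)=\big(\beta\mathbf p,\ \ 1+\beta-\beta\nabla_1\cdot\mathbf p,\ \dots,\ 1+\beta-\beta\nabla_T\cdot\mathbf p\big)\in\mathbb R^{n+T}.$$

Since $\nabla_t\cdot\mathbf p_t=1$,

$$\text{coordinate } n+t \text{ of }\rho(\mathbf p_t)\text{ equals }1.\tag{1}$$

For $0\le t\le T$, let $\rho_t(\mathbf p)$ be $\rho(\mathbf p)$ with all coordinates after the first $n+t$ set to zero. Put $\mathbf v_t=\rho_t(\mathbf p_{t+1})$.

Residuals are tied to wealth by the inequality

$$(1+\beta-\beta x)^2\le1-2\beta\log x\qquad(0<\beta\le1,\ \ 0<x\le1/\beta).\tag{2}$$

It holds because the right side minus the left vanishes at $x=1$ and has derivative $2\beta(x-1)(1/x-\beta)$, which is nonpositive on $(0,1]$ and nonnegative on $[1,1/\beta]$.

**Lemma 2.** *For $0\le t\le T$, the shortest vector of the convex set $\rho_t(S_n)$ is $\mathbf v_t$.*

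*Proof.* The set is convex because $\rho_t$ is affine. For $t=0$, the uniform portfolio is the shortest vector of $S_n$. For $t\ge1$,

$$\|\rho_t(\mathbf p)\|^2=\beta^2(\mathbf p^\top\mathbf A_t\mathbf p-2\,\mathbf b_t\cdot\mathbf p)+t(1+\beta)^2.$$

Up to an additive constant, this is $\beta^2$ times the function that $\mathbf p_{t+1}$ minimizes. □

*Proof of Theorem 1.* Suppose that all entries of the $\tilde{\mathbf r}_t$ lie in $[\alpha,1]$ and that $\beta\le\alpha$. Then the entries of $\nabla_t$ lie in $(0,1/\alpha]$, and so does $\nabla_t\cdot\mathbf u$ for any $\mathbf u\in S_n$. Applying in turn Lemma 3 below, Lemma 2, and (2), we get

$$T-n\log\Big(1+\frac T{\alpha^2}\Big)\le\|\mathbf v_T\|^2\le\|\rho(\mathbf u)\|^2\le\beta^2+T-2\beta\sum_{t=1}^T\log(\nabla_t\cdot\mathbf u).$$

That is,

$$\sum_{t=1}^T\log\frac{\mathbf u\cdot\tilde{\mathbf r}_t}{\mathbf p_t\cdot\tilde{\mathbf r}_t}\le\frac n{2\beta}\log\Big(1+\frac T{\alpha^2}\Big)+\frac\beta2.\tag{3}$$

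**Part 1.** Here $\tilde{\mathbf r}_t=\mathbf r_t$ and $\tilde{\mathbf p}_t=\mathbf p_t$, so (3) bounds the regret. The claim follows from $\frac n{2\beta}=\frac{4n^{1.5}}\alpha$, $\ 1+\frac T{\alpha^2}\le\frac{nT}{\alpha^2}$ and $\frac\beta2\le\log2\le\log\frac{nT}{\alpha^2}$.

**Part 2.** Write $L=\log(nT)$. The bound to be proved is $22\lambda T$. Some entry of $\mathbf r_t$ equals 1, so

$$\tilde{\mathbf p}_t\cdot\mathbf r_t\ \ge\ (1-\eta)\,\mathbf p_t\cdot\mathbf r_t+\frac\eta n\ \ge\ (1-\eta)\,\mathbf p_t\cdot\tilde{\mathbf r}_t.\tag{4}$$

If $\beta>\eta/n$, then $\eta=\frac12$ and $\lambda>4\sqrt n$. In this case (4) gives $\tilde{\mathbf p}_t\cdot\mathbf r_t\ge\frac1{2n}$, so the regret is at most $T\log(2n)\le\lambda T$.

Otherwise (3) applies with $\alpha=\eta/n$. Since $nT\ge2$,

$$1+\frac T{\alpha^2}=1+\max\Big\{\frac{T^2}{\sqrt n\,L},\,4n^2T\Big\}\le1+4(nT)^2\le(nT)^5.$$

Also $\mathbf u\cdot\mathbf r_t\le\mathbf u\cdot\tilde{\mathbf r}_t$, and $-\log(1-\eta)\le\frac32\eta$ for $\eta\le\frac12$. Hence (3) and (4) give

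$$\text{Regret}\le\frac{5nL}{2\beta}+\frac\beta2-T\log(1-\eta)\le20\lambda T+\frac\lambda{16}+\frac32\lambda T\le22\lambda T.\qquad\square$$

It remains to show that the final residual is long.

**Lemma 3.**
$$\|\mathbf v_T\|^2\ \ge\ T-\sum_{j=1}^n\log\Big(1+\sum_{t=1}^T\nabla_t(j)^2\Big).$$

*Proof.* Let $\mathbf w_t=\mathbf v_t-\mathbf v_{t-1}$. The vector $\mathbf v_{t-1}$ is supported on the first $n+t-1$ coordinates, where $\mathbf v_t$ agrees with $\rho_{t-1}(\mathbf p_{t+1})$. By Lemma 2 and the fact about shortest vectors,

$$\mathbf v_{t-1}\cdot\mathbf w_t=\mathbf v_{t-1}\cdot\big(\rho_{t-1}(\mathbf p_{t+1})-\mathbf v_{t-1}\big)\ge0.$$

Thus $\|\mathbf v_t\|^2\ge\|\mathbf v_{t-1}\|^2+\|\mathbf w_t\|^2$, and so $\|\mathbf v_T\|^2\ge\sum_t\|\mathbf w_t\|^2$.

Let $\mathbf X$ be the $(n+T)\times n$ matrix consisting of $\mathbf I_n$ followed by the rows $-\nabla_1^\top,\dots,-\nabla_T^\top$. We claim that

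$$\det\,[\,\mathbf X\ \ \mathbf w_1\ \cdots\ \mathbf w_T\,]=1.$$

From each column $\mathbf w_t$ subtract $\rho(\mathbf p_{t+1})-\rho(\mathbf p_t)=\beta\mathbf X(\mathbf p_{t+1}-\mathbf p_t)$, a combination of the first $n$ columns. In the first $n+t$ coordinates $\mathbf v_t$ cancels $\rho(\mathbf p_{t+1})$. What remains in those coordinates is $\rho(\mathbf p_t)-\rho_{t-1}(\mathbf p_t)$, which by (1) reads $(0,\dots,0,1)$. The matrix is now lower triangular with unit diagonal, which proves the claim.

Hadamard's inequality and $\log x\le x-1$ now give

$$-\sum_{j=1}^n\log\Big(1+\sum_{t=1}^T\nabla_t(j)^2\Big)\le\sum_{t=1}^T\log\|\mathbf w_t\|^2\le\sum_{t=1}^T\|\mathbf w_t\|^2-T\le\|\mathbf v_T\|^2-T.\qquad\square$$

## 4. Counterexamples to the Printed Part 2

This section justifies the two corrections and plays no role in the proof above. Lemma 2 holds whether $\nabla_t$ is formed from $\tilde{\mathbf r}_t$ or from $\mathbf r_t$.

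Take $n=2$, and write $\mathbf p_t=(\frac12+x_t,\frac12-x_t)$ and $h_t=\nabla_t(1)-\nabla_t(2)$. By Lemma 2, $x_{t+1}$ minimizes

$$2\beta^2x^2+\sum_{\tau\le t}\big(1-\beta h_\tau(x-x_\tau)\big)^2$$

over $[-\frac12,\frac12]$. It is therefore the point of that interval nearest to

$$z_{t+1}=\frac1{H_t}\sum_{\tau\le t}\Big(h_\tau^2x_\tau+\frac{h_\tau}\beta\Big),\qquad\text{where } H_t=2+\sum_{\tau\le t}h_\tau^2.\tag{5}$$

### 4.1. The Choice of Parameters

**Proposition 4.** *Let $n=2$, $0\le\eta\le\frac12$, $0<\beta\le1$ and $T\ge2/\beta$. With or without smoothing of the price relatives, some market forces regret at least $\frac1{72\beta}\log\frac{\beta T}2$.*

*Proof.* Let $\mathbf r_t=(1,\frac12)$ if $x_t\le0$, and $\mathbf r_t=(\frac12,1)$ otherwise. The uniform CRP earns the factor $\frac34$ in each period. ONS earns $\frac34-\frac{1-\eta}2|x_t|\le\frac34(1-\frac13|x_t|)$. So the regret is at least $\frac13\sum_{t\le T}|x_t|$.

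In both versions $\frac14\le|h_t|\le1$, and hence $H_t\le3t$. If $|x_t|$ and $|x_{t+1}|$ are both below $\frac12$, then $x_t=z_t$ and $x_{t+1}=z_{t+1}$, and (5) gives $x_{t+1}-x_t=h_t/(\beta H_t)$. Otherwise $|x_t|+|x_{t+1}|\ge\frac12$. In either case,

$$|x_t|+|x_{t+1}|\ge\frac1{12\beta t}\qquad\text{for }t\ge1/\beta.$$

Summing over $\lceil1/\beta\rceil\le t<T$ and using $\lceil1/\beta\rceil\le2/\beta$ gives $2\sum_{t\le T}|x_t|\ge\frac1{12\beta}\log\frac{\beta T}2$. □

The printed parameters are $\eta=n^{1.25}/\sqrt{T\log(nT)}$ and $\beta=1/\big(8n^{0.25}\sqrt{T\log(nT)}\big)$. For $n=2$ the claimed bound equals $5.5/\beta$. Since $\beta T\to\infty$, Proposition 4 contradicts it for all sufficiently large $T$. With these parameters the worst-case regret is $\Omega(\sqrt T\log^{1.5}T)$.

### 4.2. Unsmoothed Price Relatives

**Proposition 5.** *Let $n=2$, $0\le\eta\le1$, $0<\beta\le\frac12$ and $T\ge2$. If ONS uses $\nabla_t=\mathbf r_t/(\mathbf p_t\cdot\mathbf r_t)$, then some market with positive price relatives forces regret at least $(T-2)\log\frac43-\log2$.*

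*Proof.* Let $\varepsilon=\beta/(6T)$. Take $\mathbf r_1=(1,\frac12)$, $\mathbf r_2=(\varepsilon,1)$, and $\mathbf r_t=(\frac12,1)$ for $t\ge3$. By (5), $z_2=\frac3{11\beta}>\frac12$. Thus $\mathbf p_2=(1,0)$ and $\nabla_2=(1,1/\varepsilon)$.

Every $\nabla_t(1)$ lies in $[0,\frac43]$, so $\|\rho(\mathbf p_2)\|\le\frac32\sqrt{T+1}\le2T$. For $t\ge3$, Lemma 2 then gives $\|\rho_{t-1}(\mathbf p_t)\|\le2T$. Coordinate $n+2$ of this vector shows that

$$\beta\,\mathbf p_t(2)/\varepsilon\le\beta\,\nabla_2\cdot\mathbf p_t\le1+\beta+2T\le3T.$$

Hence $\mathbf p_t(2)\le\frac12$, and so $\tilde{\mathbf p}_t(2)\le\frac12$. The final wealth of ONS is therefore at most $(\frac34)^{T-2}$, while holding the second stock yields $\frac12$. □

## 5. Conclusions

The logarithmic regret bound for ONS and the corrected square-root bound both follow from inequality (3). Its proof uses a quadratic bound on the logarithm, the angle condition at the shortest vector of a convex set, and one application of Hadamard's inequality. Inequality (3) holds for every $\beta\le\alpha$, and the choice $\beta=\alpha$ saves a factor of order $\sqrt n$ in Part 1.

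It would be interesting to know whether a similar volume argument can simplify the analysis of efficient algorithms whose regret is polylogarithmic with no variability assumption, such as that of Mhammedi and Rakhlin (2022).
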